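# Global Exact Controllability and Observability of a Clamped–Free String on a Nonlinear Foundation from One Arbitrarily Placed Patch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear string that is driven and sensed by a single patch is controllable and observable only if the end points of the patch satisfy arithmetic conditions. We show that, for the clamped–free string, a nonlinear foundation removes these conditions. The restoring force is assumed to be odd, real-analytic and not linear, with a potential bounded from below and a sector bound that makes rest the only equilibrium. Examples are $w^3$ and $\sin w$. For every patch, any two states in $H^3\times H^2$ that are compatible with the boundary conditions can be joined exactly, in sufficiently large time, by a scalar $L^2$ input. This Sobolev index is optimal for all but countably many patches. Furthermore, the patch current distinguishes any two finite-energy states within a fixed time under a suitable, arbitrarily small input. Near rest, one input suffices for a reconstruction that is stable in a weaker norm.

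## I. Introduction

Flexible structures have infinitely many degrees of freedom, but they are usually driven and measured through a few lumped ports. For a string with one piezo-like patch, a port-Hamiltonian controller and an observer were designed in [1]. Malzer, Rams, Kolar and Schöberl [2] proved the convergence of this observer by LaSalle's invariance principle. Their decisive step requires that no mode has zero mean over the patch. Restrictions of this kind pervade the linear theory: a dense set of placements misses infinitely many modes, and for the other placements the reachable states and the decay rates depend on Diophantine properties, see [3]–[5] for related systems. It is therefore natural to ask whether one patch suffices when the string is nonlinear and the motion is large, and where the patch must then be placed.

The global controllability results for semilinear wave equations in [6]–[9] use boundary inputs or forces that can be chosen freely on a subdomain. Likewise, the unique-continuation results in [10] use information on a whole subdomain. In these settings, the linear equation is already exactly controllable and observable. Uncontrollable linearisations have been overcome locally by the return method and by power-series expansions [11]–[13], including coupled wave equations with a distributed input [14]. Global approximate controllability by several Fourier profiles goes back to [15]. To our knowledge, no global exact controllability theorem is available for a nonlinear string with one lumped in-domain input.

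The aim of this paper is to prove such a theorem, together with its counterpart for observability, without any condition on the patch. Section II states the results. In Section III, we introduce inputs that have no net effect on the linear string and study how the nonlinearity mixes the waves that they generate. Their parametrisation is the one known from flatness-based motion planning [16], and the use of wave interactions is inspired by [17]. Section IV proves controllability by combining i) a local step based on the return method and ii) a global step that replaces LaSalle's principle. As in [18], the local step needs smallness only in a weak sense. The global step borrows from [19] the idea of minimising a Lyapunov functional over a closure of the reachable set. Section V treats observability.

## II. The In-Domain Actuated Nonlinear String

We normalise length, density and tension to one. Let $0\le a<b\le1$, and let $g$ be the indicator function of $[a,b]$. The system reads as

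$$
\begin{gathered}
w_{tt}=w_{zz}-f(w)+g(z)u(t),\qquad w(t,0)=w_z(t,1)=0,\\
y(t)=\int_a^b w_t(t,z)\,dz ,
\end{gathered}\tag{1}
$$

with the voltage $u$ and the current $y$. It is a port-Hamiltonian system with the state $x=(w,w_t)$ and

$$
\mathscr H(x)=\int_0^1\Big(\tfrac12w_t^2+\tfrac12w_z^2+F(w)\Big)dz,\qquad F'=f,\qquad \dot{\mathscr H}=uy .\tag{2}
$$

The string of [2] corresponds to $f=0$.

**Standing assumption.** The function $f:\mathbb R\to\mathbb R$ is odd, real-analytic and not linear. The potential $F$ is bounded from below, and $rf(r)\ge-c_fr^2$ for all $r$, with some $c_f<\pi^2/4$.

For instance, $r^3$, $r+r^3$, $\sin r$ and $\sinh r$ are admissible. We write

$$
f(r)=mr+f_1(r),\qquad f_1(r)=\gamma r^p+O(r^{p+2}),
$$

where $m>-\pi^2/4$, $\gamma\ne0$, and $p\ge3$ is odd.

### A. Main Results

Modes are indexed by the **odd** positive integers. The operator $\Lambda^2=-\partial_z^2+m$, with the boundary conditions of (1), has the eigenfunctions $\phi_n=\sqrt2\sin\omega_nz$ and the eigenvalues $\nu_n^2$, where $\omega_n=n\pi/2$ and $\nu_n=(\omega_n^2+m)^{1/2}$. We have $\langle g,\phi_n\rangle=\sqrt2\,d(n)/\omega_n$ with

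$$
d(n)=\cos\omega_na-\cos\omega_nb=2\sin(\pi n\alpha)\sin(\pi n\beta),\qquad \alpha=\frac{a+b}4,\quad\beta=\frac{b-a}4 .\tag{3}
$$

For the linear string, a mode with $d(n)=0$ is neither controllable nor observable. Note that the centre of the patch matters in addition to its length, which is the quantity discussed in [2].

Let $H_C^s$ be the Hilbert scale generated by $\Lambda$, and let $\mathcal X^s=H_C^s\times H_C^{s-1}$. For $x=(w_0,w_1)$ we use the coordinates and norms

$$
[x]_n=\int_0^1(w_1+i\nu_nw_0)\phi_n\,dz,\qquad \|x\|_s^2=\sum_n\nu_n^{2s-2}\,|[x]_n|^2 .\tag{4}
$$

Thus, $\mathcal X^1$ is the energy space. By (2), system (1) has a unique global solution in $\mathcal X^1$ for every $u\in L^2_{\rm loc}$. The space $\mathcal X^3$ consists of the pairs in $H^3\times H^2$ with $w_0(0)=w_0''(0)=w_0'(1)=0$ and $w_1(0)=w_1'(1)=0$.

**Theorem 1 (Controllability).** *Under the standing assumption, the following holds for every patch $[a,b]$.*

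*(i) For every $R>0$ there is $T>0$ such that any two states with $\|\cdot\|_3\le R$ are joined in time $T$ by some input $u\in L^2(0,T)$.*

*(ii) From every state in $\mathcal X^1$, the set of states reachable in finite time by $L^2$ inputs is dense in $\mathcal X^1$.*

*(iii) Suppose that $\alpha$ and $\beta$ are not both rational with even denominators in lowest terms. Then, for $1\le s<3$, some state in $\mathcal X^s$ cannot be reached from rest by an $L^2$ input in any finite time.*

**Theorem 2 (Observability).** *Under the standing assumption, the following holds for every patch $[a,b]$. Here $y$ and $\tilde y$ denote the outputs for the initial states $x$ and $\tilde x$ and a common input.*

*(i) For any $x\ne\tilde x$ in $\mathcal X^1$ and any $\varepsilon>0$, there is a smooth input with $|u|\le\varepsilon$ such that $y\not\equiv\tilde y$ on $[0,12]$.*

*(ii) There are $T,C>0$ and a smooth function $u^\sharp$ such that, for all sufficiently small $\varepsilon>0$, the input $\varepsilon u^\sharp$ yields*

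$$
\|x-\tilde x\|_{-1}\le C\varepsilon^{1-p}\,\|y-\tilde y\|_{L^2(0,T)}\qquad\text{whenever }\|x\|_1,\|\tilde x\|_1\le\varepsilon^2 .\tag{5}
$$

In general, the input in Theorem 2 cannot be omitted. If $d(n)=0$, the closed span of $\phi_n,\phi_{3n},\phi_{5n},\dots$ is invariant under the odd function $f$, and all free motions in it have zero output. Moreover, the time in Theorem 1(i) must in general depend on $R$, since for $f=\sin$ a mode with $d(n)=0$ is subject only to a bounded force.

### B. Preliminaries

The group $S(t)$ of the linear equation $w_{tt}+\Lambda^2w=0$ multiplies $[x]_n$ by $e^{i\nu_nt}$. Hence, it is isometric on every $\mathcal X^s$. We write $\hat\varphi(\sigma)=\int e^{-i\sigma t}\varphi(t)\,dt$ and $\langle\sigma\rangle=1+|\sigma|$. The letter $C$ denotes constants that may change from line to line.

Let $\varphi$ be a real force on $[0,T]\times[0,1]$, extended by zero in time. By $\mathcal D\varphi$ we denote the solution of $v_{tt}+\Lambda^2v=\varphi$ that starts from rest, and we set

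$$
\mathcal B\varphi=\int S(-t)(0,\varphi(t))\,dt,\qquad [\mathcal B\varphi]_n=\int_0^1\hat\varphi(\nu_n,z)\phi_n(z)\,dz .\tag{6}
$$

These operators map $L^2(0,T;H_C^s)$ boundedly into $C([0,T];H_C^{s+1})$ and $\mathcal X^{s+1}$, respectively. Furthermore, $\mathcal D$ is compact from $L^2$ into $C([0,T]\times[0,1])$.

For $\frac12<s\le2$, let

$$
Y^s=C([0,T]\times[0,1])\cap L^2(0,T;H_C^s).
$$

By reflection, $H_C^s$ is identified with the odd, $2$-antiperiodic functions in $H^s(\mathbb R/4\mathbb Z)$. These symmetries are preserved by $f_1$ and by products with an odd number of factors. We use the standard estimates [20, Ch. 2]

$$
\begin{gathered}
\|v_1v_2\|_{H^s}\le C\big(\|v_1\|_\infty\|v_2\|_{H^s}+\|v_1\|_{H^s}\|v_2\|_\infty\big),\\
\|f_1(v)\|_{H^s}\le C(\|v\|_\infty)\|v\|_{H^s}.
\end{gathered}\tag{7}
$$

Finally, we need *sideways uniqueness*, which follows from the energy estimate with $t$ and $z$ interchanged, see [6]. If an $H^1$ solution of $e_{tt}-e_{zz}+Ve=0$ with bounded $V$ vanishes on $(t_1,t_2)\times(a,b)$, then it vanishes on $(t_1+1,t_2-1)\times(0,1)$. No boundary condition is required for this.

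## III. Probing Signals and Their Interaction

### A. Loops

First, we parametrise motions of the linear string from rest to rest. With $\omega^2=\sigma^2-m$, define

$$
\Delta(\sigma)=\cos\omega,\qquad G(\sigma,z)=\int_a^b\frac{\sin(\omega\min(z,\zeta))\cos(\omega(1-\max(z,\zeta)))}{\omega}\,d\zeta .\tag{8}
$$

Both functions are even and entire in $\sigma$, and they are bounded by $Ce^{|\operatorname{Im}\sigma|}$. Moreover, $(\Lambda^2-\sigma^2)G=\Delta g$. Integration yields $G(\sigma,z)=\omega^{-2}G_0(\omega,z)$, where

$$
G_0(\omega,z)=\begin{cases}
(\sin\omega(1-a)-\sin\omega(1-b))\sin\omega z, & z<a,\\
-\cos\omega+\cos\omega a\cos\omega(1-z)-\sin\omega(1-b)\sin\omega z, & a\le z\le b,\\
(\cos\omega a-\cos\omega b)\cos\omega(1-z), & z>b .
\end{cases}\tag{9}
$$

In particular,

$$
G_0(\omega_n,z)=d(n)\sin\omega_n\,\sin\omega_nz,\qquad \sin\omega_n=\pm1 .\tag{10}
$$

For real $\sigma$ and $0\le s\le2$, we have

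$$
|G|+|\partial_\sigma G|\le C\langle\sigma\rangle^{-2},\qquad \|G(\sigma,\cdot)\|_{H_C^s}\le C\langle\sigma\rangle^{s-2}.\tag{11}
$$

The first bound follows from (9). The second follows from $\Lambda^2G=\sigma^2G+\Delta g$ by interpolation.

For $\psi\in L^2(\mathbb R)$ supported in $[t_1+1,t_2-1]$, define $u_\psi$ and $h_\psi$ by

$$
\hat u_\psi=\Delta\hat\psi,\qquad \hat h_\psi=G\hat\psi .\tag{12}
$$

By the Paley–Wiener theorem, both are convolutions of $\psi$ with kernels supported in $[-1,1]$. Hence, they vanish outside $[t_1,t_2]$. Furthermore, $u_\psi\in L^2$ and $(\partial_t^2+\Lambda^2)h_\psi=gu_\psi$.

We call $h_\psi$ a *loop in $[t_1,t_2]$* with input $u_\psi$. The loop is called *smooth* if $\psi$ is smooth, and it is real unless stated otherwise. From (11), Plancherel's theorem and the Cauchy–Schwarz inequality,

$$
\|h_\psi\|_{Y^s}\le C_s\|\psi\|_{H^{s-2}(\mathbb R)},\qquad \tfrac12<s\le2 .\tag{13}
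$$

Let $w^{\rm lin}$ be the deflection of $S(t)x(0)$. If the input of a loop $h$ in $[0,T]$ is applied to (1), then

$$
w=w^{\rm lin}+h-\mathcal Df_1(w),\qquad x(T)=S(T)\big(x(0)-\mathcal Bf_1(w)\big).\tag{14}
$$

Thus, a loop acts on the final state only through the nonlinearity. If $x(0)\in\mathcal X^3$, then $w\in Y^1$, (7) and (14) successively give $w\in Y^2$ and $x(T)\in\mathcal X^3$. For a fixed loop, the resulting bounds are uniform on bounded subsets of $\mathcal X^3$.

### B. Products of Loops

The following lemma contains the arithmetic that we need. It holds for every patch.

**Lemma 1.** *Let $\iota\in\{1,-2\}$, and let $r_k$ be integers with $r_k+\iota$ odd. After passing to a subsequence, there are $c>0$ and arbitrarily large odd $q$ such that*

$$
|d(q)|\ge c,\qquad \lim_{k\to\infty}|d(r_k+\iota q)|\ge c .
$$

*Proof.* We may assume that $e^{i\pi r_k\alpha}$ and $e^{i\pi r_k\beta}$ converge. First, we find an odd $q$ for which both quantities are nonzero. Consider the factor in (3) that contains $\alpha$.

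- If $\alpha$ is irrational, this factor excludes at most one $q$.
- If $\alpha$ is rational with an even denominator, the factor is bounded away from zero on the odd integers.
- Otherwise, since $0<\alpha<\frac12$, the denominator has an odd prime divisor $\ell$. We may assume that $r_k$ is constant modulo $\ell$. It then suffices to exclude the at most two residue classes with $q\equiv0$ or $r_k+\iota q\equiv0$.

The same applies to $\beta$. If the same prime occurs twice, the excluded classes agree. The Chinese remainder theorem therefore provides $q$.

Finally, we replace $q$ by $q+2j$, where $j$ is large and $j\alpha$, $j\beta$ are close to integers. Such $j$ exist by Dirichlet's approximation theorem. ∎

Let $Q=(3,6)\times(a,b)$. A *resonant family of order $k$* is a uniformly bounded sequence of tuples $(h_0,\dots,h_k)$ of smooth complex loops in $[0,12]$ with the following property: for every nonempty proper subset $I\subset\{0,\dots,k\}$, the product $\prod_{j\in I}h_j$ tends weakly to zero in $L^2$. The next lemma shows that the full products resolve the region under the patch.

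**Lemma 2.** *Let $k\ge2$ and $\varphi\in L^2((0,12)\times(0,1))$. If $\iint\varphi\,h_0\cdots h_k\to0$ for every resonant family of order $k$, then $\varphi=0$ almost everywhere on $Q$.*

*Proof.* By (9), $G_0(\sigma,z)$ is a finite sum of terms $A(z)e^{i\sigma(\tau+\epsilon z)}$. Here $A$ is a step function, $\epsilon\in\{0,\pm1\}$, $\tau\in\mathbb Z+\mathbb Za+\mathbb Zb$, and $|\tau+\epsilon z|\le1$ on the support of $A$. The terms with $\epsilon=0$ add up to $-g(z)\cos\sigma$. Moreover,

$$
|\lambda^2G(\sigma,z)-G_0(\sigma,z)|\le C\langle\sigma-\lambda\rangle^3/|\lambda|,\qquad|\lambda|\ge1,
$$

as one checks separately for $|\sigma-\lambda|\le|\lambda|/2$ and its complement. Hence, for $c\in C_c^\infty(\mathbb R)$, the loop generated by $\psi=\lambda^2c(t)e^{i\lambda t}$ equals

$$
\sum A(z)\,c(t+\tau+\epsilon z)\,e^{i\lambda(t+\tau+\epsilon z)}+O(1/|\lambda|)
$$

uniformly in $(t,z)$.

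Next, we choose the frequencies. Fix an even integer $r$. By Lemma 1, there are odd positive $q_1$ and $q_k=q_1+r$ with $d(q_1)d(q_k)\neq0$. Set $q_j=1$ for $1<j<k$, and note that $d(1)\ne0$. Let $N\to\infty$ in $2\pi\mathbb N$ in such a way that $e^{iNa},e^{iNb}\to1$. For positive integers $\kappa_1,\dots,\kappa_k$, put

$$
\lambda_j=\omega_{q_j}+\kappa_jN\quad(1\le j\le k),\qquad\lambda_0=-(\lambda_1+\dots+\lambda_k).
$$

The number $\rho=e^{-i\lambda_0}$ depends neither on $N$ nor on $\kappa$.

For $j\ge1$, take an envelope $c_j\in C_c^\infty(1,8)$ that equals one on $[2,7]$. For $\vartheta\in C_c^\infty(3,6)$, take

$$
c_0(t)=-2\rho\sum_{l=0}^2(-\rho^2)^l\vartheta(t-1-2l).
$$

The corresponding loops lie in $[0,12]$ and have the form

$$
h_j=e^{i\lambda_jt}\sum_{\epsilon\in\{0,\pm1\}}A_{j,\epsilon}(t,z)e^{i\epsilon\lambda_jz}+o(1),\tag{15}
$$

with bounded amplitudes that are independent of $N$ and $\kappa$. The time frequency of every nonempty proper subproduct tends to $\pm\infty$. By the Riemann–Lebesgue lemma, the family is resonant.

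In the full product, the time frequencies cancel. A term with the indices $\epsilon_0,\dots,\epsilon_k$ survives in the weak limit only if $\sum_{j\ge1}(\epsilon_j-\epsilon_0)\kappa_j=0$. For $\epsilon_0=\pm1$, this forces all indices to agree. These terms contribute $\sum_\pm\prod_{j=0}^kA_{j,\pm1}$, which does not depend on $\kappa$.

For $\epsilon_0=0$, the sum defining $c_0$ telescopes and gives

$$
A_{0,0}=g(z)\big(\vartheta(t)+\rho^6\vartheta(t-6)\big).
$$

The loops $h_1,\dots,h_k$ vanish for $t\ge9$. On $[3,6]$, by (10), they equal $\pm d(q_j)e^{i\lambda_jt}\sin\lambda_jz+o(1)$. Up to $o(1)$, the contribution of $\epsilon_0=0$ is therefore a nonzero multiple of

$$
g(z)\vartheta(t)\prod_{j=1}^k\sin\lambda_jz .
$$

For $\kappa=(1,\dots,1,k)$, this tends weakly to zero. For $\kappa=(1,\dots,1,k-1)$, it tends weakly to a nonzero multiple of

$$
g(z)\vartheta(t)\big(e^{i\eta z}+(-1)^ke^{-i\eta z}\big),\qquad\eta=\tfrac\pi2(k-2-r).
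$$

Subtracting the limits for the two choices of $\kappa$, we see that $\varphi$ annihilates this function. As $r$ varies, the last factor yields all $\cos j\pi z$, $j\ge0$, if $k$ is even, and all $\phi_n$ if $k$ is odd. Both systems are complete in $L^2(0,1)$, and $\vartheta$ is arbitrary. ∎

### C. Frequency Conversion

A pump at the frequency $\lambda$ converts a signal at $\nu_n-2\lambda$ into a force at $\nu_n$. We now show that finitely many pumps reach all high modes in this way, with a uniform estimate.

**Proposition 1.** *There are $T_1>0$, a smooth loop $h^\sharp$ in $[0,T_1]$, and a real-linear map $\xi\mapsto\mathcal R\xi=h_{\psi(\xi)}$ from $\mathcal X^3$ to the loops in $[0,T_1]$ such that, with $\mathcal MZ=p\,\mathcal B((h^\sharp)^{p-1}Z)$,*

$$
\mathcal M\mathcal R\xi=\xi,\qquad\|\psi(\xi)\|_{H^{s-2}(\mathbb R)}\le C\|\xi\|_{s+1},\quad\tfrac12<s\le2 .\tag{16}
$$

*Proof. Step 1: one pump.* Let $J=(p-1)/2$, and write $\cos^{p-1}\theta=\sum_{|j|\le J}\mu_je^{2ij\theta}$ with $\mu_j=\mu_{-j}>0$. A pump is the loop generated by $\cos\lambda t$ times a smooth cut-off that equals one on $[-p-3,p+3]$. It equals $G(\lambda,z)\cos\lambda t$ for $|t|\le p+2$.

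If $h$ is this pump and $\psi$ is supported in $[-p-1,p+1]$, then (6) gives

$$
[\mathcal B(h^{p-1}h_\psi)]_n=\sum_{|j|\le J}\mu_j\,\hat\psi(\nu_n-2j\lambda)\int_0^1G(\nu_n-2j\lambda,z)G(\lambda,z)^{p-1}\phi_n\,dz .\tag{17}
$$

Denote the integral for $j=1$ by $\Gamma_n(\lambda)$.

We call $\lambda$ *generic* if $2j\lambda\notin\pi\mathbb Z\cup\{\pm\nu_n\pm\nu_{n'}\}$ for $1\le j\le p$. This excludes only countably many values. For generic $\lambda$, let $\sigma_n=\nu_n-2\lambda$ and

$$
\Pi(\sigma)=\prod_{|j|\le J}\Delta(\sigma+2j\lambda),\qquad L_n(\sigma)=\frac{\Pi(\sigma)\,\hat\chi(\sigma-\sigma_n)}{\Pi'(\sigma_n)(\sigma-\sigma_n)},
$$

where $\chi\in C_c^\infty(-1,1)$ has integral one. Each $\sigma_n$ is a simple zero of $\Pi$, and

$$
|\Pi'(\sigma_n)|\to\prod_{|j|\le J,\ j\ne1}|\sin(2(j-1)\lambda)|>0 .
$$

Since $\Pi'$ is bounded on $\mathbb R$, we obtain $|L_n(\sigma)|\le C|\hat\chi(\sigma-\sigma_n)|$. Moreover, $L_n$ has exponential type at most $p+1$, equals one at $\sigma_n$, and vanishes at all other points $\pm\nu_{n'}-2j\lambda$ with $|j|\le J$.

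For $(c_n)\in\ell^2$, let $\psi$ be twice the real part of the inverse Fourier transform of $\sum c_nL_n$. It is supported in $[-p-1,p+1]$, and (17) reduces to $\mu_1\Gamma_n(\lambda)c_n$. Since $\hat\chi$ decays rapidly and the $\sigma_n$ are separated,

$$
\|\psi\|_{H^{s-2}}^2\le C\sum_nn^{2s-4}|c_n|^2 .\tag{18}
$$

*Step 2: finitely many pumps suffice.* We claim that there are generic $\lambda_1,\dots,\lambda_K$ and constants $c,n_0>0$ such that

$$
\max_{l\le K}\,n^2|\Gamma_n(\lambda_l)|\ge c\qquad(n>n_0).\tag{19}
$$

Suppose not. A diagonal argument gives $n_k\to\infty$ such that $n_k^2\Gamma_{n_k}\to0$ on a countable dense set. By (11), the functions $n^2\Gamma_n$ are uniformly Lipschitz on bounded intervals. Hence, $n_k^2\Gamma_{n_k}(\lambda)\to0$ for every real $\lambda$.

Take $\lambda=\nu_q$ with $d(q)\ne0$. By (10), $G(\nu_q,z)$ is a nonzero multiple of $\sin\omega_qz$. For large $n$,

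$$
\sin^{p-1}(\omega_qz)\sin\omega_nz=\sum_{|j|\le J}(-1)^j\mu_j\sin\omega_{n-2jq}z .
$$

With $\operatorname{sinc}\theta=\sin\theta/\theta$, the equation $(\Lambda^2-\sigma^2)G=\Delta g$ yields

$$
\int_0^1G(\sigma,z)\sin\omega_{n'}z\,dz=\pm\frac{d(n')\operatorname{sinc}(\omega_{n'}-\omega)}{\omega_{n'}(\omega_{n'}+\omega)} .
$$

For $\sigma=\nu_n-2\nu_q$ we have $\omega=\omega_n-2\nu_q+o(1)$ as $n\to\infty$. Consequently,

$$
\sum_{|j|\le J}\pm\mu_j\,d(n_k-2jq)\operatorname{sinc}(2\nu_q-2j\omega_q)\to0\qquad(k\to\infty).
$$

As $q\to\infty$, the sinc factor tends to one for $j=1$ and to zero for all other $j$. Since $|d|\le2$, it follows that $\limsup_k|d(n_k-2q)|$ tends to zero as $q\to\infty$ with $d(q)\ne0$. This contradicts Lemma 1 with $\iota=-2$ and proves (19).

We translate the $K$ pumps into disjoint positive time intervals, which only multiplies the coordinates (17) by unimodular factors. Each $n>n_0$ is assigned to a pump that attains the maximum in (19). For that pump we choose $c_n$ so as to produce the coordinate $[\xi]_n/p$, and all remaining coefficients are set to zero. Then $|c_n|\le Cn^2|[\xi]_n|$.

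Let $P$ be the projection onto the modes $n\le n_0$. By (18), we have constructed a map $\mathcal R_1$ with the bounds in (16) and $\mathcal M\mathcal R_1=I-P$. This identity holds for every $h^\sharp$ that agrees with the pumps on their intervals.

*Step 3: the low modes.* We successively add smooth loops $h^{(1)},h^{(2)},\dots$ in further disjoint intervals until the vectors $P\mathcal B((h^{(l)})^p)$ span the range of $P$.

To see that this is possible, suppose that the vectors chosen so far are annihilated by a nonzero real functional on that range. By (6), its composition with $P\mathcal B$ has the form $\varphi\mapsto\iint e\varphi$, where $e\neq0$ is a finite sum of free modal oscillations. Suppose that $\iint eh^p=0$ for all smooth loops in a new interval of length $12$. Polarisation and Lemma 2 with $k=p-1$ then show that $e$ vanishes on an open set. This is impossible, since $e$ is analytic. Hence, the span can be enlarged, and the procedure terminates.

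Let $h^\sharp$ be the sum of the pumps and the loops $h^{(l)}$. Since $\mathcal Mh^{(l)}=p\mathcal B((h^{(l)})^p)$, there is a linear map $\mathcal R_0=\mathcal R_0P$ into the span of the $h^{(l)}$ with $P\mathcal M\mathcal R_0=P$. The operator $\mathcal M\mathcal R_0$ has finite rank and takes values in $\mathcal X^3$. Therefore,

$$
\mathcal R=\mathcal R_0+\mathcal R_1(I-\mathcal M\mathcal R_0)
$$

satisfies (16). ∎

## IV. Global Controllability

### A. Exact Steering near the Rest Position

By (13) and (16), $\mathcal R$ loses exactly the one derivative that $\mathcal B$ gains. Thus, an ordinary contraction argument applies. Since the global step may leave much energy in the high modes, we require smallness only in $\mathcal X^{3/4}$.

**Proposition 2.** *There are $\delta,T_*,C_*>0$ with the following property. Let $x,\tilde x\in\mathcal X^3$ satisfy $\|x\|_{3/4},\|\tilde x\|_{3/4}\le\delta$, and let $M\ge C_*\|x-\tilde x\|_3$ be a positive integer. Then some $L^2$ input steers $x$ to $S(MT_*)\tilde x$ in time $MT_*$, with $|w|\le1$ throughout.*

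*Proof.* It suffices to treat $M=1$. Indeed, with $x_j=x+\frac jM(\tilde x-x)$, this case can be applied successively to the pairs $S(jT_*)x_j$, $S(jT_*)x_{j+1}$.

First, we cancel the leading effect $\xi^\sharp=\mathcal B((h^\sharp)^p)$ of $h^\sharp$. The map $\xi\mapsto\mathcal B((h^\sharp+\mathcal R\xi)^p)$ is a continuous polynomial on $\mathcal X^3$ whose derivative at zero is the identity. Its image thus contains a neighbourhood of $\xi^\sharp$. Since the orbits of $S$ are almost periodic, there are $\tau>T_1$ and a loop $h'$ in $[0,T_1]$ with $\mathcal B((h')^p)=S(\tau)\xi^\sharp$. Set

$$
h_*=h^\sharp-h'(\cdot-\tau),\qquad T_*=\tau+T_1,\qquad\mathcal M_*Z=p\,\mathcal B(h_*^{p-1}Z).
$$

The two supports are disjoint and $p$ is odd. Hence, $\mathcal B(h_*^p)=0$ and $\mathcal M_*\mathcal R=I$.

Next, we seek the deflection in the form $w=\varepsilon(h_*+Z)$. Define

$$
\mathcal P(Z)=\varepsilon^{-1}\big(w^{\rm lin}-\mathcal Df_1(w)\big),\qquad\mathcal N(Z)=\frac{\mathcal Bf_1(w)}{\gamma\varepsilon^p}-\mathcal M_*Z,
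$$

and consider the equation

$$
Z=\mathcal P(Z)+\mathcal R\Big(\frac{x-\tilde x}{\gamma\varepsilon^p}-\mathcal N(Z)-\mathcal M_*\mathcal P(Z)\Big).\tag{20}
$$

For $0<\theta\le1$, we equip $Y^2$ and $\mathcal X^3$ with the equivalent norms

$$
\|Z\|_{Y^{3/4}}+\theta\|Z\|_{Y^2},\qquad\|\xi\|_{7/4}+\theta\|\xi\|_3 .
$$

In these norms, $\mathcal D$, $\mathcal B$, $\mathcal R$ and $h_*$ are bounded uniformly in $\theta$. By (7), the same is true of multiplication.

The power series of $f_1$ shows that $f_1(\varepsilon W)/(\gamma\varepsilon^p)-W^p$ and its Lipschitz constant are $O(\varepsilon^2)$ on bounded sets. Hence, on a ball of radius $r_0\le1$ about zero, the right-hand side of (20) has a Lipschitz constant of at most $C(r_0+\varepsilon^2)$. Since $\mathcal B(h_*^p)=0$, its norm at $Z=0$ is at most

$$
C\big(\varepsilon^2+\varepsilon^{-1}(\delta+\theta\|x\|_2)+\varepsilon^{-p}C_*^{-1}\big),
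$$

with $C$ independent of $\theta$.

We choose $r_0$, then $\varepsilon$, and then $\delta$ and $C_*^{-1}$ sufficiently small. For the given $x$, we finally choose $\theta$ such that $\theta\|x\|_2\le\delta$. The contraction principle yields a solution $Z\in Y^2$ of (20), with $|w|\le C\varepsilon\le1$.

By (20), $w$ satisfies the first equation in (14) with a loop $\varepsilon(h_*+\mathcal R\xi)$, $\xi\in\mathcal X^3$, whose input is in $L^2$. Applying $\mathcal M_*$ to (20) gives $\mathcal Bf_1(w)=x-\tilde x$. The final state is therefore $S(T_*)\tilde x$. ∎

### B. Approach to the Rest Position

Damping injection cannot remove motions with zero output. Instead, we minimise the energy over everything that loops can approximately reach. No precompactness of trajectories in the energy space is needed.

**Proposition 3.** *For every $x\in\mathcal X^1$ and $\delta>0$, there are $T$ and a loop in $[0,T]$ whose input steers $x$ to a state with $\|x(T)\|_{3/4}<\delta$.*

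*Proof.* Let $\mathcal K$ be the set of points of $\mathcal X^1$ that are $\mathcal X^{3/4}$-limits of states reachable from $x$ by loops. We have to show that $0\in\mathcal K$.

Since $H_C^{3/4}\subset C[0,1]$, Gronwall's inequality shows that, for a fixed input, the end-point map is continuous on $\mathcal X^1$ with respect to $\|\cdot\|_{3/4}$. Hence, $\mathcal K$ is invariant under loops and, in particular, under the free flow. It is also closed under weak sequential limits in $\mathcal X^1$.

The functional $\mathscr H$ is coercive and weakly lower semicontinuous. It therefore attains its minimum on $\mathcal K$. The set $\mathcal K_*$ of minimisers is compact in $\mathcal X^{3/4}$ and forward invariant under the free flow. By Birkhoff's recurrence theorem, it contains a free motion $x_*(t)$ with $x_*(t_j)\to x_*(0)$ in $\mathcal X^{3/4}$ for some $t_j\to\infty$. Let $w$ be its deflection.

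Let $h^N$ be a uniformly bounded, weakly null sequence of loops in $[0,12]$. After passing to a subsequence, $(h^N)^2$ and $(h^N)^3$ have bounded weak limits $K_2$ and $K_3$. We apply the input of $\varepsilon h^N$ to $x_*(0)$ and write the deflection as $v^N+\varepsilon h^N$.

For small fixed $|\varepsilon|$, (14) and Gronwall's inequality bound $(v^N,v^N_t)$ in $C([0,12];\mathcal X^1)$. Along a further subsequence, $v^N$ converges uniformly to some $v$, and the final states converge weakly. Thus, the final state of $v$ belongs to $\mathcal K$. Taylor's formula gives

$$
v_{tt}-v_{zz}+f(v)=-\tfrac12\varepsilon^2K_2f''(v)-\tfrac16\varepsilon^3K_3f'''(v)+O(\varepsilon^4),
$$

with the remainder in $L^\infty$. In particular, the states of $v$ and $w$ differ by $O(\varepsilon^2)$ in $\mathcal X^1$. The power balance and the minimality of $x_*(0)$ yield

$$
0\le-\frac{\varepsilon^2}2\iint K_2\,\partial_tf'(w)-\frac{\varepsilon^3}6\iint K_3\,\partial_tf''(w)+O(\varepsilon^4).\tag{21}
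$$

The same inequality holds for every starting point $x_*(\tau)$, $\tau\ge0$. Its leading term shows that the $C^1$ function

$$
\tau\mapsto\iint K_2(t,z)f'(w(t+\tau,z))\,dz\,dt
$$

is nonincreasing. By recurrence, this function is constant. Hence, the quadratic term in (21) vanishes. Since $\varepsilon$ may have either sign, the cubic term vanishes as well.

It follows that $\iint(h^N)^3\partial_tf''(w)\to0$ for every uniformly bounded, weakly null sequence of loops in $[0,12]$. By polarisation and Lemma 2 with $k=2$, we obtain $\partial_tf''(w)=0$ on $Q$. As $f''$ is analytic and nonconstant, its level sets are discrete. Therefore, $w$ is independent of $t$ on $Q$.

Sideways uniqueness, applied to $w(t+\tau,z)-w(t,z)$ for small $\tau$, shows that $w$ is stationary on $(4,5)\times(0,1)$. Thus, $\int_0^1(w_z^2+wf(w))\,dz=0$ there. Poincaré's inequality and $c_f<\pi^2/4$ give $w=0$, and so $0\in\mathcal K$. ∎

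### C. Proof of Theorem 1

(i) The closed ball of radius $R$ in $\mathcal X^3$ is compact in $\mathcal X^{3/4}$. By Proposition 3 and continuity, each of its points is steered into $\{\|x\|_{3/4}<\delta\}$ by one of finitely many loops. The resulting states are bounded in $\mathcal X^3$, as noted after (14). Proposition 2 with $\tilde x=0$ steers them to rest in a time bounded in terms of $R$.

The differential equation in (1) is invariant under time reversal, which changes the sign of the velocity. Hence, every point of the ball is also reachable from rest in bounded time. Waiting at rest makes the total time the same for all pairs.

(ii) By Proposition 3, we may assume that $\|x\|_{3/4}\le\delta$. Let $P_j$ be the projection onto the modes $n\le j$, and fix a positive integer $M\ge C_*\|P_jx\|_3$. For every $k\ge j$, Proposition 2 steers $P_kx$ to $S(MT_*)(P_k-P_j)x$ with $|w|\le1$.

For large $k$, Gronwall's inequality shows that the same input steers $x$ to within $C_M\|x-P_kx\|_1$ of that state, with $C_M$ independent of $k$. Taking first $j$ and then $k$ large, we reach states that are arbitrarily small in $\mathcal X^1$. It remains to append a fixed input from (i) that steers rest to an $\mathcal X^3$-approximation of the target.

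(iii) There is an infinite set $\mathcal I$ of odd integers on which $|d(n)|\le C/n$. If $\alpha$ or $\beta$ is rational with an odd denominator, we take the odd multiples of that denominator. If one of them is irrational, we take the odd denominators of its continued-fraction convergents. There are infinitely many of these, because consecutive denominators are coprime.

For $u\in L^2(0,T)$ and a motion that starts from rest,

$$
e^{-i\nu_nT}[x(T)]_n=\langle g,\phi_n\rangle\,\hat u(\nu_n)-[\mathcal Bf_1(w)]_n .
$$

Since the $\nu_n$ are separated, $\sum|\hat u(\nu_n)|^2\le C_T\|u\|_{L^2}^2$. Applied at all intermediate times, the formula first shows that $w\in Y^2$. Hence, $\mathcal Bf_1(w)\in\mathcal X^3$. On $\mathcal I$ we have $|\langle g,\phi_n\rangle|\le Cn^{-2}$, and therefore

$$
\sum_{n\in\mathcal I}n^4|[x(T)]_n|^2<\infty .
$$

For $s<3$, the space $\mathcal X^s$ contains states that violate this condition. ∎

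## V. Observability and State Reconstruction

Let $w$ and $\tilde w$ be two motions with the same input, and let $e=w-\tilde w$. Testing the equation for $e$ with a loop in $[0,T]$ gives

$$
\iint\big(f_1(w)-f_1(\tilde w)\big)h_\psi=-\int_0^Tu_\psi\,\langle g,e\rangle\,dt,\qquad\frac d{dt}\langle g,e\rangle=y-\tilde y .\tag{22}
$$

### A. Proof of Theorem 2(i)

Suppose that the outputs agree on $[0,12]$ for all smooth inputs with $|u|\le\varepsilon$. We apply the input of $h=\sum_{j=1}^k\varepsilon_jh_j$, where $k\ge2$, the $h_j$ are smooth loops in $[0,12]$, and the $\varepsilon_j$ are small. Then $\langle g,e\rangle$ keeps its initial value. Hence, for a further loop $h_\psi=h_0$, the right-hand side of (22) does not depend on the $\varepsilon_j$.

Write $w=v+h$, so that $v=w^{\rm lin}-\mathcal Df_1(v+h)$. The linearisation of this Volterra equation is invertible. By the implicit function theorem, $v$ is a smooth function of $h$ near zero in $C([0,12]\times[0,1])$. Its derivatives at $h=0$ in bounded directions are images under $\mathcal D$ of bounded functions. They therefore range over a precompact set.

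From now on, $w$ and $\tilde w$ denote the free motions. The chain rule gives

$$
\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_k}f_1(v+h)\big|_{h=0}=f^{(k)}(w)\,h_1\cdots h_k+\sum_{I\subsetneq\{1,\dots,k\}}C_I\prod_{j\in I}h_j ,
$$

where the $C_I$ range over a precompact set of continuous functions if the $h_j$ are uniformly bounded. The differentiated identity (22) is multilinear and thus extends to complex loops.

For a resonant family, $h_0\prod_{j\in I}h_j$ is weakly null, so that all terms containing some $C_I$ disappear in the limit. Lemma 2 now yields

$$
f^{(k)}(w)=f^{(k)}(\tilde w)\quad\text{on }Q,\qquad k\ge2 .
$$

By analyticity, the value of $w-\tilde w$ at each point of $Q$ belongs to the group of periods of $f''$. This group is discrete, since $f''$ is nonconstant. Hence, $w-\tilde w$ equals a constant $c$ on $Q$.

As $f''$ is odd and invariant under the shift by $c$, the function $f'$ is invariant under this shift, too. Thus, $f(\cdot+c)-f$ is constant, and subtracting the two wave equations on $Q$ shows that this constant is zero. Consequently, $w-\tilde w-c$ solves a linear wave equation with a bounded potential and vanishes on $Q$. By sideways uniqueness, it vanishes on $(4,5)\times(0,1)$. The clamped end forces $c=0$, and backward uniqueness gives $x=\tilde x$. ∎

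### B. Proof of Theorem 2(ii)

Let $u^\sharp$ be the input of the loop $h^\sharp$ of Proposition 1, and let $T=T_1+3$. By (14), both $w$ and $\tilde w$ equal $\varepsilon h^\sharp+O(\varepsilon^2)$ in $C([0,T];H^1)$. Therefore, $e_{tt}+\Lambda^2e=-Ve$ with

$$
V=\int_0^1f_1'(\tilde w+\tau e)\,d\tau=\gamma\varepsilon^{p-1}\big(p(h^\sharp)^{p-1}+O(\varepsilon)\big)
$$

in the same space. Multiplication by an $H^1$ function is bounded on $H_C^1$ and, by duality, on $H_C^{-1}$. If $e^{\rm lin}$ is the deflection of $S(t)(x-\tilde x)$, Gronwall's inequality gives

$$
\|e-e^{\rm lin}\|_{C([0,T];H_C^{-1})}\le C\varepsilon^{p-1}\|x-\tilde x\|_{-1}.
$$

Let $\xi\in\mathcal X^3$ with $\|\xi\|_2=1$. From $\psi(\xi)$ we subtract a multiple of a fixed bump function supported in $(T_1+1,T_1+2)$, so that the result $\psi$ has mean zero. By (13) and (16) with $s=1$, we still have

$$
\mathcal Mh_\psi=\xi,\qquad\|\psi\|_{H^{-1}}+\|h_\psi\|_{Y^1}\le C .
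$$

Moreover, $u_\psi=\dot U$, where $U$ is supported in $[0,T]$ and $\|U\|_{L^2}\le C$. By (22), it follows that $|\iint Veh_\psi|\le C\|y-\tilde y\|_{L^2}$. On the other hand, (6) gives

$$
\frac1{\gamma\varepsilon^{p-1}}\iint Veh_\psi=\operatorname{Im}\sum_n\frac{[x-\tilde x]_n\overline{[\xi]_n}}{\nu_n}+O(\varepsilon)\|x-\tilde x\|_{-1}.
$$

By (4), the supremum over $\xi$ of the first term on the right is $\|x-\tilde x\|_{-1}$. For small $\varepsilon$, the remainder can be absorbed, and (5) follows. ∎

Estimate (5) justifies a finite-time observer based on output matching. Suppose that the measured current has an $L^2$ error of at most $\eta$, and that the true initial state lies in the ball $\|x\|_1\le\varepsilon^2$. Then every state in this ball that reproduces the measurement to within $\eta$ differs from the true one by at most $2C\varepsilon^{1-p}\eta$ in $\mathcal X^{-1}$.

## VI. Conclusion and Outlook

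For a clamped–free string on a foundation that satisfies the standing assumption, every patch gives global exact controllability in $\mathcal X^3$, as well as global approximate controllability and global observability in the energy space. The placement conditions of the linear theory disappear because the nonlinearity converts frequencies that the patch can excite into those that it cannot.

The boundary conditions matter. For a clamped–clamped string with a centred patch, reflection symmetry obstructs controllability for every $f$. Furthermore, the inputs constructed here are open-loop, and the proof gives no explicit bound on the control time. We have also not shown that the damping-injection observer of [2] converges for the nonlinear string when a probing signal is added. This question and the design of stabilising output feedback remain for future work.
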